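# The Sample Complexity of Noisy Complete Dictionary Learning Is Linear in the Dimension and Quartic in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy signals are needed to learn an ill-conditioned complete dictionary. Let the dictionary be $n\times n$ with condition number $\kappa$, and let $\beta^2\le1$ be the ratio of noise power to signal power. We show that $O(n(1+\beta\kappa)^4)$ samples suffice for any fixed relative error, with no initial guess and no incoherence assumption. We also show that $n^{1-o(1)}(1+\beta\kappa)^4$ samples are necessary for every polynomially bounded $\kappa$. The optimal power of $\kappa$ is attained in polynomial time. The upper bounds come from preconditioning only two of the four modes of a cumulant tensor. The lower bound hides two moment-matched dictionaries behind a random rotation, and shows that what the data reveal about this rotation dies out before it reaches the directions in which they differ.

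## 1 Introduction

Complete dictionary learning asks for a square matrix whose columns, the *atoms*, generate the observed signals through sparse combinations. We consider $p$ independent samples of
$$y=Ax+\beta g,\tag{NCDL}$$
where $A\in\mathbb R^{n\times n}$ is invertible, the code $x$ has independent entries of unit variance, and $g$ is an independent standard Gaussian vector. We fix the overall scale by $\|A\|_F^2=n$, so that $\beta^2$ is the noise-to-signal ratio. The error of an estimate is
$$\operatorname{dist}(\hat A,A)=n^{-1/2}\min_\Pi\|\hat A-A\Pi\|_F,$$
where $\Pi$ ranges over signed permutations.

Liang, Zhang, Fattahi and Zhang [1] showed that preconditioned alternating minimization learns ill-conditioned dictionaries when $\beta=0$. Their guarantee needs a close initial guess and about $n^3\kappa^{12}$ samples. In their experiments, ill-conditioning was nearly harmless without noise, but it obstructed recovery once noise was added. They left the explanation open.

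This paper shows that in high dimension the obstruction applies to every estimator, and it determines its size.

### 1.1 Summary of results

Let $p^*(n,\beta,\kappa,\epsilon)$ be the least sample size at which some estimator has error at most $\epsilon$, with probability at least $2/3$, for every dictionary of condition number at most $\kappa$. For fixed $\epsilon\le1/5$, all $\beta\in[0,1]$ and all $\kappa\le n^{O(1)}$, we prove
$$n^{1-o(1)}(1+\beta\kappa)^4\ \le\ p^*(n,\beta,\kappa,\epsilon)\ \le\ O\big(n(1+\beta\kappa)^4\big).$$
Ill-conditioning is therefore free up to $\kappa\approx1/\beta$. Beyond that point, $\beta\kappa=n^a$ gives $p^*=n^{1+4a+o(1)}$.

For the upper bound, note that preconditioning amplifies the noise by up to a factor $\kappa$. Estimating the fourth cumulant of the preconditioned data can thus cost an eighth power of $\beta\kappa$. We precondition only two modes. The resulting tensor is a family of commuting symmetric matrices, and the atoms can be read from their joint eigenvalues. These are stable even when the eigenvectors are not.

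For the lower bound, we use dictionaries whose strong directions carry one of two distant systems of atoms with many equal moments. The two cases then differ only at order $(\beta\kappa)^{-2}$, in the weak directions. To gain the factor $n$, we rotate the weak directions at random. A direct comparison with pure noise fails, because the data do reveal part of the rotation. We instead arrange the unknown directions in levels, so that knowledge passes only between adjacent levels and loses a power of $n$ at each step.

### 1.2 Related work

**Noiseless recovery.** Polynomial-time recovery of complete dictionaries was established in [2] for very sparse codes and in [3] at linear sparsity. For independent component analysis (ICA), Auddy and Yuan [4] showed that the sample complexity is linear in $n$, and quadratic for low-degree polynomial algorithms.

**Noisy recovery.** Cumulant and Fourier methods tolerate Gaussian noise [5, 6, 7], with bounds polynomial in the dimension and the conditioning. We know of no matching lower bound in $\kappa$. Sum-of-squares methods [8, 9] need no bound on the smallest singular value, but the exponent of their sample size grows with $\|A\|_2$.

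**Lower bounds.** Jung, Eldar and Görtz [10] give minimax bounds near a reference dictionary. Anderson et al. [11] construct exponentially close ICA models with many sources in low dimension. Peng [12] obtains sharp rates in terms of atom separation, with the dimension and the number of atoms fixed. Matching moments is a standard device in this literature. Our contribution is the sharp joint dependence on dimension, noise and conditioning.

**Borrowed tools.** We use Good's formula for cumulants [13], the doubly stochastic argument of Hoffman and Wielandt [14], and joint diagonalization of cumulant matrices [15] through a random combination [16]. Our overlap estimate follows the cavity method, as used for spiked matrices in [17]. The levels were suggested by the increasing cost of estimating higher spectral moments [18].

### 1.3 Notation

We write $a_i$ for the columns of $A$, $\sigma_n(A)$ for its smallest singular value, $\mathbb O(n)$ for the orthogonal group, and $\operatorname{Polar}(\cdot)$ for the orthogonal polar factor. For a 4-tensor, $\|T\|$ is its largest absolute value on four unit vectors. We set
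$$T_{A,Q}=\sum_i a_i\otimes a_i\otimes q_i\otimes q_i .$$
The orthonormal Hermite monomial with multi-index $J$ is $H_J$. We say that it has $|J|$ *legs*, of which $J_\alpha$ lie on variable $\alpha$. The squared Hellinger distance is $\mathrm H^2$. Constants $C,c>0$ may depend on the law of the code entries.

## 2 Our Method

**Assumption 1 (Model for the code).** *The entries of $x$ are i.i.d. from a fixed sub-Gaussian law with mean zero, variance one, and $c_4:=\mathbb Ex_1^4-3\ne0$.*

If an entry is nonzero with probability $\theta$, Cauchy–Schwarz gives $c_4\ge1/\theta-3$. After rescaling, the assumption thus covers the model of [1] for every fixed $\theta<1/3$. It also covers Bernoulli–Gaussian codes for every $\theta<1$. We take $\beta\le1$ and $c_4$ to be known.

### 2.1 Half-Preconditioned Dictionary Learning

From four samples, form $z=y_1+\mathrm iy_2-y_3-\mathrm iy_4$ and $\mathcal K=\operatorname{Re}z^{\otimes4}/(4c_4)$. Since $\mathbb Ez=0$ and $\mathbb Ez^{\otimes2}=0$, the fourth moment of $z$ equals its fourth cumulant. Hence $\mathbb E\mathcal K=\sum_ia_i^{\otimes4}$.

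To *fit* a family of tensors to independent copies of a random tensor, we split the copies into $Cn$ equal groups. At each quadruple from a $1/8$-net of the sphere, we take the median of the group means. We return the member of the family whose largest deviation from these medians is smallest.

**Algorithm 1 (Half-preconditioned fit).** Each estimate uses a fresh third of the samples.

1. Let $\hat\Sigma$ be the sample mean of $yy^\top-\beta^2I$. Choose $P$ with $P\hat\Sigma P^\top=I$.
2. If $\beta\|P\|_2\ge1$, fit $\{T_{\hat A,\hat Q}:\|\hat A\|_F^2=n,\ \hat Q\in\mathbb O(n)\}$ to $\mathcal K(\cdot,\cdot,P^\top\cdot,P^\top\cdot)$. Return $\hat A$.
3. Otherwise, fit $\{T_{\hat Q,\hat Q}:\hat Q\in\mathbb O(n)\}$ to $\mathcal K(P^\top\cdot,P^\top\cdot,P^\top\cdot,P^\top\cdot)$. Return as $\hat a_j$ the sample mean of $\mathcal K(\cdot,P^\top\hat q_j,P^\top\hat q_j,P^\top\hat q_j)$.

**Theorem 1.** *Suppose that Assumption 1 holds, $A$ has condition number at most $\kappa$, and $\epsilon\in(0,1)$. If $p\ge Cn(1+\beta\kappa)^4/\epsilon^4$, then Algorithm 1 achieves $\operatorname{dist}(\hat A,A)\le\epsilon$ with probability at least $0.9$.*

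The atoms may have unequal lengths and may be nearly parallel.

### 2.2 A Polynomial-Time Variant

The fit in Algorithm 1 is not efficient. At the cost of a larger power of $n$, it can be replaced by eigendecompositions.

**Algorithm 2 (Half-preconditioned diagonalization).**

1. Compute $P$ as above. On fresh samples, let $M_{ab}$ be the mean of the matrix $\mathcal K(e_a,e_b,P^\top\cdot,P^\top\cdot)$.
2. Draw a standard Gaussian $\Gamma\in\mathbb R^{n\times n}$. Compute an orthonormal eigenbasis $(\hat q_j)$ of $\sum_{a,b}\Gamma_{ab}M_{ab}$.
3. Set $Z_j=(\hat q_j^\top M_{ab}\hat q_j)_{a,b}$. Return $\hat a_j\in\arg\min_a\|aa^\top-Z_j\|_F$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $p\ge Cn^8(1+\beta\kappa)^4/\epsilon^4$. Then, with probability at least $0.9$, Algorithm 2 recovers every atom to within $\epsilon$, up to a signed permutation.*

### 2.3 Optimality

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $D>0$ and $\rho\in(0,1)$. For all sufficiently large $n$, all $\beta\in[0,1]$ and all $\kappa\in[1,n^D]$,*
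$$p^*(n,\beta,\kappa,1/5)>n^{1-\rho}(1+\beta\kappa)^4 .$$
*This holds even if all atoms have unit norm and the law of the code is known.*

**Both exponents are sharp.** Neither exponent in Theorem 1 can be lowered, at any polynomial level of ill-conditioning. Moreover, no bound of the form $n^C(1+\beta\kappa)^{4-c}$ is possible, so Theorem 2 has the optimal power of $\kappa$.

**Small noise already matters.** For any inverse-polynomial noise level, no polynomial number of samples suffices for all invertible dictionaries. Without noise, $O(n)$ samples do.

## 3 Proofs

Standard facts are collected in Appendix A, and the lemmas are proved in Appendix B.

### 3.1 Proof of Theorem 1

Let $s^2=1+\beta^2/\sigma_n(A)^2$. Since $\|A\|_2\ge1$, we have $s\le1+\beta\kappa$.

**Lemma 1 (Preconditioner).** *If $p\ge Cs^4n$, then with probability at least $0.99$ the matrix $P$ exists and $Q=\operatorname{Polar}(PA)$ satisfies $\|PA-Q\|_2\le Cs^2\sqrt{n/p}\le1/2$. In that case $1/2\le\sigma_n(A)\|P\|_2\le2$, and $Py$ is $Cs$-sub-Gaussian for a fresh sample $y$.*

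**Lemma 2 (Stability without a gap).** *If $\|\hat A\|_F^2=n$ and $Q,\hat Q\in\mathbb O(n)$, then $\operatorname{dist}(\hat A,A)^2\le2\|T_{\hat A,\hat Q}-T_{A,Q}\|$.*

Consider a fit to a random tensor with mean $\bar T$ and standard deviation at most $S$ on unit vectors. The net has at most $17^n$ points. By the Chebyshev and Hoeffding inequalities, all medians are within $CS\sqrt{n/p}$ of $\bar T$ with probability $0.99$. The norm of a 4-tensor is at most twice its maximum on the net. Hence the output $\hat T$ and every member $T$ of the family satisfy
$$\|\hat T-T\|\le C\big(S\sqrt{n/p}+\|\bar T-T\|\big).\tag{1}$$

**Case $\beta\|P\|_2\ge1$.** Lemma 1 gives $\beta\ge\sigma_n(A)/2$, so $\|A\|_2^2s^2\le5\beta^2\kappa^2$. The vector $y$ is $C\|A\|_2$-sub-Gaussian, so Hölder's inequality gives $S\le C\|A\|_2^2s^2$. Also $\bar T=T_{A,PA}$, and
$$\|T_{A,PA}-T_{A,Q}\|\le3\|A\|_2^2\|PA-Q\|_2 .$$
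Now (1) and Lemma 2 yield $\operatorname{dist}(\hat A,A)^2\le C\beta^2\kappa^2\sqrt{n/p}\le\epsilon^2$.

**Case $\beta\|P\|_2<1$.** Here $s\le3$, so (1) gives $\|T_{\hat Q,\hat Q}-T_{Q,Q}\|\le\eta:=C\sqrt{n/p}$. Evaluating at $\hat q_j$ gives $\sum_i\langle q_i,\hat q_j\rangle^4\ge1-\eta$. After a signed permutation, the diagonal entries of $Q^\top\hat Q$ are therefore at least $\sqrt{1-\eta}$.

Every row and column of $M=(PA)^\top\hat Q$ is then within $C\sqrt\eta$ of that of $I$. For the entrywise cube, $M^{\circ3}-I$ has absolute row and column sums at most $C\sqrt\eta$, and so has spectral norm at most $C\sqrt\eta$.

The output has conditional mean $AM^{\circ3}$. Each of its columns has total variance at most $Cn/p$, because $\mathbb E\|y\|^8\le Cn^4$. Markov's inequality gives $\operatorname{dist}(\hat A,A)^2\le C\eta\le\epsilon^2$ with conditional probability $0.99$. $\square$

### 3.2 Proof of Theorem 2

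Write $M_{ab}=Q\operatorname{diag}(A_{ai}A_{bi})_i\,Q^\top+E_{ab}$. The squared sub-Gaussian norms of the coordinates of $y$ sum to at most $Cn$. By Lemma 1 and the Hölder and Markov inequalities,
$$\Big(\sum_{a,b}\|E_{ab}\|_F^2\Big)^{1/2}\le\eta:=Cn^2s^2/\sqrt p$$
with probability $0.98$. Let $\lambda_i=a_i^\top\Gamma a_i$. Markov's inequality and Gaussian anticoncentration show that, with probability $0.98$,
$$\Big\|\sum_{a,b}\Gamma_{ab}E_{ab}\Big\|_F\le C\eta,\qquad|\lambda_i-\lambda_j|\ge cn^{-2}\|a_ia_i^\top-a_ja_j^\top\|_F\quad\text{for all }i,j.$$

By Weyl's inequality, we may label the eigenvectors so that the eigenvalue of $\hat q_j$ is within $C\eta$ of $\lambda_j$. With $\pi_{ij}=\langle q_i,\hat q_j\rangle^2$, the eigenvalue equation gives $\sum_i\pi_{ij}(\lambda_i-\lambda_j)^2\le C\eta^2$. The matrix $Z_j$ is within $\eta$ of $\sum_i\pi_{ij}a_ia_i^\top$, so $\|Z_j-a_ja_j^\top\|_F\le Cn^2\eta$.

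Finally, $\|a-b\|\,\|a+b\|\le\sqrt2\|aa^\top-bb^\top\|_F$ for all vectors $a,b$. Hence $\min_\pm\|\hat a_j\pm a_j\|^2\le Cn^2\eta\le\epsilon^2$. $\square$

### 3.3 Proof of Theorem 3

First, $p^*>n/2$. Take $A$ Haar distributed on $\mathbb O(n)$, and reveal $p\le n/2$ codes together with their images. On the orthogonal complement of the codes, $A$ is still a uniformly random isometry onto a known space. By Fact 2, any Frobenius ball of radius $\sqrt n/5$ has conditional probability at most $2e^{-cn^2}$. A union bound over signed permutations proves the claim. This settles the case $\beta\kappa\le n^{\rho/5}$.

Assume now that $\beta\kappa>n^{\rho/5}$, so that $\beta\ge n^{-D}$, and let $p\le n^{1-\rho}(1+\beta\kappa)^4$. Constants may depend on $D$ and $\rho$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. We write $X\prec a$ if $\|X\|_{L^j}\le n^{o(1)}a$ for every fixed $j$.

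**Step 1: two blocks.** Let $r=\lceil(\log n)^{2/3}\rceil$ and $t=\lfloor r/100\rfloor$, and let $\phi$ be the characteristic function of a code entry.

**Lemma 3 (Moment-matched frames).** *There are $N=2^{r/10+O(1)}$ and matrices $B_\pm\in\mathbb R^{r\times N}$ with unit columns $b_i^\pm$ such that:*

1. *$\sum_if(b_i^+)=\sum_if(b_i^-)$ for every polynomial $f$ of degree at most $t$. Also $\sum_ib_i^\pm=0$ and $B_\pm B_\pm^\top=(N/r)I$.*
2. *After discarding $o(N)$ columns of each matrix, $|\langle b_i^+,b_j^-\rangle|\le1/2$ for all $i,j$.*
3. *$\sum_i\big(1-|\phi(\langle b_i^\pm,\omega\rangle)|^2\big)\ge r^6$ whenever $r^5N^{-1/2}\le\|\omega\|\le e^{r^2}$.*

Note that $N=n^{o(1)}$, that $N$ exceeds every power of $\log n$, and that $N^{-cr}$ is negligible. Set
$$\delta=\frac{\sqrt N}{\kappa},\qquad\lambda=\frac{\delta}{\sqrt{\delta^2+\beta^2}},\qquad q=\lceil4+6/\rho\rceil,\qquad k=\lceil1+1/\rho\rceil .$$
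Then $\delta=o(1)$ and
$$n^{-D}\le\lambda\le n^{-\rho/6},\qquad\lambda^q\le\lambda^4/n,\qquad p\lambda^4\le n^{1-\rho+o(1)}.\tag{2}$$

On polynomials of degree at most $t/2$, the form $\sum_if(b_i^\pm)f'(b_i^\pm)$ does not depend on the sign. Orthonormalize them by increasing degree, dropping null polynomials. Discard those of degree one, whose values span the rows of $B_\pm$. The others give orthonormal vectors $v_\alpha^\pm=(f_\alpha(b_i^\pm))_i$, to which we assign the degree of $f_\alpha$. Complete these to an orthonormal basis of $\ker B_\pm$, and assign degree $\lfloor t/2\rfloor+1$ to the added vectors. Each $v_\alpha^\pm$ is orthogonal to the values of all polynomials of smaller degree.

Let $V_\pm$ have rows $v_\alpha^\pm$, and define the $N\times N$ *blocks*
$$A_\pm=\begin{pmatrix}\sqrt{1-\delta^2(1-r/N)}\;B_\pm\\ \delta V_\pm\end{pmatrix}.$$
They have unit columns, because $V_\pm^\top V_\pm=I-(r/N)B_\pm^\top B_\pm$. We call the first $r$ rows *strong* and the others *weak*. After rescaling, a sample from a block is
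$$u=B_\pm x+\beta'g,\qquad\xi=\lambda\zeta+\sqrt{1-\lambda^2}\,g',\qquad\text{where }\zeta=V_\pm x\text{ and }\beta\le\beta'\le2 .$$

Let $t_l=t(2q)^{l-k-2}$ for $1\le l\le k+1$. The *level* of $\alpha$, and of the variable $\xi_\alpha$, is the number of thresholds $t_l$ that its degree exceeds.

Consider a polynomial of bounded degree in variables with levels, whose coefficients are functions of $u$. Call it *admissible* if its Hermite expansion has these properties:

- there is no constant term;
- all coefficients are at most $n^{o(1)}\lambda^2$, uniformly in $u$;
- every monomial with a leg of level $l\ge2$ has another leg of level at least $l-1$.

Call it *deep* if every Hermite monomial has at least two legs of level at least $k$.

**Lemma 4 (Density of a block).** *Let $\nu$ be the law of $u$ under the sign $+$. Shift the level-zero coordinates of $\xi$ by a suitable function of $u$ that does not depend on the sign. Then the law of $(u,\xi)$ is within $n^{o(1)}\lambda^4/n$, in total variation norm, of a signed measure with density $f^\pm$ relative to $\nu\otimes\mathcal N(0,I)$. Here $f^\pm-1$ are admissible and $f^+-f^-$ is deep.*

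**Step 2: reduction to a test.** A *pair* is the $2\times2$ matrix with columns $(\sqrt{1-\delta^2/2},\ \pm\delta/\sqrt2)^\top$. Its second row is weak. Let $K=\lfloor0.9n/N\rfloor$ and $d=\lfloor n/20\rfloor$. For $\boldsymbol\sigma\in\{\pm\}^K$, let $A_{\boldsymbol\sigma}$ be block diagonal, with blocks $A_{\sigma_1},\dots,A_{\sigma_K}$, then $d$ pairs, then an identity matrix.

The *hidden* coordinates are the weak rows of positive level in the blocks, together with the weak rows of the pairs. Draw $\boldsymbol\sigma$ uniformly, let $U$ be a Haar orthogonal transformation of the hidden coordinates, and set $A=UA_{\boldsymbol\sigma}$. This dictionary has unit columns and condition number at most $\sqrt N/\delta=\kappa$. Also $\operatorname{dist}(A,A_{\boldsymbol\sigma})\le2\delta$.

If $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ in $j$ places, Lemma 3(2) gives $\operatorname{dist}(A_{\boldsymbol\sigma},A_{\boldsymbol\sigma'})^2\ge(1-o(1))jN/n$. Rounding an estimate of error at most $1/5$ to the nearest $A_{\boldsymbol\sigma'}$ therefore gets at most $0.18K$ signs wrong. An estimator that succeeds with probability $2/3$ would get fewer than $0.46K$ wrong in expectation. It suffices to show that no single sign $\sigma$ can be guessed with probability above $1/2+o(1)$, even with side information.

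Fix a block. Consider its hidden coordinates together with the space $\mathbb R^d$ of weak coordinates of the pairs. Let $W_0$ be the standard frame of the former. Let $W=(W_1,\dots,W_{k+1})$ be a uniformly random orthonormal frame in $\mathbb R^d$, where each $W_j$ has as many columns as $W_0$. Then $W$ has $m=n^{o(1)}$ columns. Define the orthogonal map
$$S_W:\quad W_0\mapsto W_{k+1},\qquad W_j\mapsto W_{j-1}\quad(1\le j\le k+1),$$
acting as the identity on the complement.

By invariance of Haar measure, we may write $U=\tilde US_W$ with $\tilde U$ independent of $(W,\boldsymbol\sigma)$. Reveal $\tilde U$ and the other signs. For each pair in each sample, also reveal $\eta=|x_1-x_2|/\sqrt2$, where $x_1,x_2$ are its two code entries.

After undoing $\tilde U$, the other blocks are irrelevant. So are the strong coordinates of the pairs, because the sign of $x_1-x_2$ is uniform given $(\eta,x_1+x_2)$. What remains of a sample is
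$$\big(u,\ \xi_{\rm vis},\ \eta,\ \gamma_0,\ z\big),\qquad(\gamma_0,z)=S_W(\xi_{\rm hid},\xi_{\rm pair}).$$
Here $\xi_{\rm vis}$ and $\xi_{\rm hid}$ are the level-zero and hidden parts of $\xi$. The entries of $\xi_{\rm pair}$ are $\pm\lambda\eta_i+\sqrt{1-\lambda^2}g_i$, with independent uniform signs. Call this law $P_W^\sigma$. Our goal is
$$\mathrm{TV}\big(\mathbb E_W(P_W^+)^{\otimes p},\ \mathbb E_W(P_W^-)^{\otimes p}\big)=o(1).\tag{3}$$

**Step 3: one sample.** Define a reference law $P_0$, with expectation $\mathbb E_0$, by three independent parts: $u\sim\nu$, a standard Gaussian $(\xi_{\rm vis},\gamma_0)$, and $(\eta,z)$ distributed as $(\eta,\xi_{\rm pair})$. Call $W$ *flat* if its entries are at most $n^{-1/2}\log n$ in absolute value. This fails with negligible probability.

The next lemma supplies a vector $\tilde h\in\mathbb R^d$. Set $\gamma_j=W_j^\top z$ and $\tilde\gamma_j=W_j^\top\tilde h$ for $1\le j\le k+1$. Column $\alpha$ of $W_j$, and the variables $\gamma_{j,\alpha}$ and $\tilde\gamma_{j,\alpha}$, get level $\min\{j,\operatorname{level}(\alpha)\}$. The variables $\xi_{\rm vis}$ and $\gamma_0$ have level zero. Fix a smooth, 1-Lipschitz function $\operatorname{cl}$ with $|\operatorname{cl}|\le1/4$ that equals the identity on $[-1/8,1/8]$.

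**Lemma 5 (Density of one sample).** *There is $\tilde h_i=\tilde h(\eta_i,z_i)$ such that, under $P_0$, the pairs $(z_i,\tilde h_i)$ are i.i.d. with mean zero, identity covariance and bounded moments of each order. There are also admissible polynomials $\psi^0,\psi^1$ in $(\xi_{\rm vis},\gamma,\tilde\gamma)$, with $\psi^1$ deep, such that the following holds. Write $\psi_W^i$ for their values, and let*
$$\ell_W^i=\operatorname{cl}(\psi_W^i)-\mathbb E_0\operatorname{cl}(\psi_W^i),\qquad Q_W^\sigma=\big(1+\tfrac12\ell_W^0+\tfrac\sigma2\ell_W^1\big)P_0 .$$
*Then $\mathrm H^2(P_W^\sigma,Q_W^\sigma)\le n^{o(1)}\lambda^4/n$ for every flat $W$.*

By (2), we may replace $P_W^\sigma$ with $Q_W^\sigma$ in (3). The latter is the equal mixture of *type 0* samples, with law $(1+\ell_W^0)P_0$, and *type 1* samples, with law $(1+\sigma\ell_W^1)P_0$. It can only help the test to receive $p$ samples of each type.

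We record some bounds under $P_0$. For every $W$ we have $|\ell_W^i|\le1/2$, and Rosenthal's inequality gives $\psi_W^i,\ell_W^i\prec\lambda^2$. Clipping therefore has a negligible effect in every fixed $L^j$ norm. For flat $W$, Fact 4 gives
$$|\mathbb E_0\psi_W^i|\le n^{-1/2+o(1)}\lambda^2.\tag{4}$$

**Step 4: overlaps decay with the level.** Fix $\sigma$. Observe at most $p$ samples of each type, and draw $W'$ from the posterior of $W$. Given the data, $W$ and $W'$ are i.i.d. Let $R_l$ be the maximum of $\|\langle W_\mu,W'_{\mu'}\rangle\|_{L^2}$ over all such sample counts, all columns $\mu$ of level at least $l$, and all columns $\mu'$. We claim that
$$R_l\le Cn^{-1/2}+n^{-\rho/2}R_{l-1}\qquad(2\le l\le k).\tag{5}$$

Fix such $\mu,\mu'$. Let $X=\langle W_\mu,W'_{\mu'}\rangle$ and $w=(I-WW^\top)W'_{\mu'}$, and let $\partial$ denote differentiation of column $\mu$ in direction $w$. Given the other columns, the prior of $W_\mu$ is uniform on a sphere of dimension $d-m$. On that sphere, the vector field $Xw$ has divergence $\|w\|^2-(d-m)X^2$. Integration by parts against the likelihood gives
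$$(d-m)\,\mathbb EX^2=\mathbb E\|w\|^2+\sum_{\text{samples }y}\mathbb E\big[X\,\partial\log(1+\ell_W(y))\big],\tag{6}$$
where $\ell$ is $\ell^0$ or $\sigma\ell^1$ according to the type of $y$.

Remove the sample $y$, and let $\bar\ell$ be the posterior mean of $\ell_W$ given the others. By Bayes' rule, its term in (6) equals
$$\mathbb E\Big[X\;\mathbb E_0\Big(\partial\ell_W\,\frac{1+\ell_{W'}}{1+\bar\ell}\Big)\Big],$$
where $W,W'$ are now drawn from the posterior without $y$. Expand
$$\frac{1+\ell_{W'}}{1+\bar\ell}=1+(\ell_{W'}-\bar\ell)\sum_{i=0}^{q-1}(-\bar\ell)^i+\frac{(\ell_{W'}-\bar\ell)(-\bar\ell)^q}{1+\bar\ell}.$$
The first term contributes zero, because $\mathbb E_0\ell_W=0$ for all $W$. Since $\partial\ell_W,\bar\ell\prec\lambda^2$, the last contributes at most $\lambda^4/n$.

The other terms are averages of $\mathbb E_0[\partial\ell_W\,\ell_{W^1}\cdots\ell_{W^i}]$ with $1\le i\le q$. Each $W^j$ is a posterior draw, conditionally independent of $W$, and one of them may be $W'$. Every draw has the prior as its marginal law, so frames that are not flat contribute negligibly. For flat frames, we show that
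$$\big|\mathbb E_0[\partial\ell_W\,\ell_{W^1}\cdots\ell_{W^i}]\big|\le n^{o(1)}\lambda^4\Big(n^{-1/2}+\max|\langle W_{\mu_1},W^j_{\mu_2}\rangle|\Big),\tag{7}$$
where the maximum is over $j$, $\mu_2$, and columns $\mu_1$ of level at least $l-1$.

The vector $w$ is orthogonal to $W$ and has entries at most $n^{-1/2+o(1)}$. Applying $\partial$ to a Hermite monomial moves one leg from column $\mu$ to $w$. Thus Fact 4 applies, and (4) also holds for $\partial\psi_W$. We may therefore replace each $\ell$ by the corresponding $\psi$, within the error allowed in (7).

By admissibility, every monomial of $\partial\psi_W$ retains a leg on a column of $W$ of level at least $l-1$. Condition on $u$ and the level-zero variables, and apply Fact 4. In each partition, the part containing this leg either has size at least three, or joins it to one leg of some $W^j$. This gives the bracket in (7). There are $n^{o(1)}$ terms, and their coefficients are $\prec\lambda^4$, which proves (7).

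Combining (2), (6), (7) and Cauchy–Schwarz gives
$$cnR_l^2\le2+n^{1-\rho+o(1)}R_l\,(n^{-1/2}+R_{l-1}),$$
which implies (5). Since $R_1\le1$ and $(k-1)\rho\ge1$, we obtain $R_k\le Cn^{-1/2}$.

**Step 5: the type 1 samples look like noise.** Compare the data with the law in which the type 1 samples are replaced by independent draws from $P_0$. This law does not depend on $\sigma$. Reveal all type 0 samples first, and then the type 1 samples one at a time. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence from the comparison law is at most
$$\sum_{j=1}^p\mathbb E\,\mathbb E_0\big[\ell_W^1\ell_{W'}^1\big],$$
where $W,W'$ are drawn from the posterior just before the $j$th type 1 sample.

By (4), replacing $\ell^1$ with $\psi^1$ costs $n^{o(1)}\lambda^4/n$ per term. Since $\psi^1$ is deep, each partition in Fact 4 has at least four legs of level at least $k$.

- If they lie in one part, that part contributes at most $n^{-1+o(1)}$.
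- Otherwise they meet two parts. Each of these contributes at most $n^{-1/2+o(1)}$, or an overlap whose $L^2$ norm is at most $R_k$.

The divergence is therefore at most $n^{o(1)}p\lambda^4(1/n+R_k^2)=o(1)$. Pinsker's inequality, applied for both signs, proves (3). $\square$

## 4 Conclusion

For fixed accuracy and polynomially bounded condition number, noisy complete dictionary learning has sample complexity $n^{1+o(1)}(1+\beta\kappa)^4$. The interaction between noise and ill-conditioning seen in [1] is thus intrinsic in high dimension. Our lower bound is asymptotic, so it makes no quantitative claim about their five-dimensional experiment. We have not determined the best power of $n$ for polynomial-time methods, the best dependence on $\epsilon$, or whether the factor $n^{o(1)}$ is needed.

## References

1. G. Liang, G. Zhang, S. Fattahi, R. Y. Zhang. Simple alternating minimization provably solves complete dictionary learning. arXiv:2210.12816.
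2. D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
3. J. Sun, Q. Qu, J. Wright. Complete dictionary recovery over the sphere. arXiv:1504.06785.
4. A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
5. S. Arora, R. Ge, A. Moitra, S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. NIPS, 2012.
6. M. Belkin, L. Rademacher, J. Voss. Blind signal separation in the presence of Gaussian noise. COLT, 2013.
7. N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. STOC, 2014.
8. B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
9. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
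10. A. Jung, Y. Eldar, N. Görtz. On the minimax risk of dictionary learning. IEEE Trans. Inform. Theory, 2016.
11. J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. COLT, 2014.
12. G.-J. Peng. Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries. arXiv:2612.26997.
13. I. J. Good. A new formula for cumulants. Math. Proc. Cambridge Philos. Soc., 1975.
14. A. Hoffman, H. Wielandt. The variation of the spectrum of a normal matrix. Duke Math. J., 1953.
15. J.-F. Cardoso, A. Souloumiac. Blind beamforming for non-Gaussian signals. IEE Proc. F, 1993.
16. H. He, D. Kressner. Randomized joint diagonalization of symmetric matrices. SIAM J. Matrix Anal. Appl., 2024.
17. A. El Alaoui, F. Krzakala, M. Jordan. Fundamental limits of detection in the spiked Wigner model. Ann. Statist., 2020.
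18. W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
20. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

## A Preliminary

**Fact 1 (Sample covariance [19]).** For $p\ge n$ samples of a centered $S$-sub-Gaussian vector in $\mathbb R^n$, the sample second moment has spectral error at most $CS^2\sqrt{n/p}$ with probability $0.99$.

**Fact 2 (Haar concentration [20]).** A Haar orthogonal matrix $O$ of any size satisfies $\mathbb P(\operatorname{tr}O\ge a)\le2e^{-ca^2}$ for $a\ge0$.

**Fact 3 (Mehler's formula).** For $0\le\lambda<1$, the density of $\mathcal N(\lambda\zeta,(1-\lambda^2)I_j)$ relative to $\mathcal N(0,I_j)$ is $\sum_J\lambda^{|J|}H_J(\zeta)H_J(\cdot)$. Moreover,
$$\sum_J\lambda^{2|J|}H_J(\zeta)^2\le(1-\lambda^4)^{-j/2}e^{\lambda^2\|\zeta\|^2}.$$

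**Fact 4 (Diagram formula).** Let $(z_i,\tilde h_i)_{i\le d}$ be i.i.d. with mean zero, identity covariance and bounded moments. Take a bounded number of Hermite monomials of bounded degree. Suppose each is evaluated at forms $\langle w,z\rangle$, $\langle w,\tilde h\rangle$, with $w$ in its own orthonormal family.

Up to normalization, the expectation of their product is a sum over partitions of the legs. Each partition contributes the product of the joint cumulants of its parts. Singletons do not occur, and neither do two-element parts within one monomial. A two-element part contributes at most $|\langle w,w'\rangle|$. If all vectors have entries at most $n^{-1/2+o(1)}$, a part of size $j\ge3$ contributes at most $n^{1-j/2+o(1)}$. By linearity, a vector that carries only one leg may have norm less than one.

To see this, apply the moment-cumulant formula to the generating function
$$e^{\langle a,\gamma\rangle-\|a\|^2/2}=\sum_Ja^JH_J(\gamma)/\sqrt{J!},\tag{8}$$
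read as a formal power series. The factor $e^{-\|a\|^2/2}$ cancels the second cumulants within each monomial. The bounds follow because cumulants add over the independent coordinates.

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

The vector $A^{-1}y=x+\beta A^{-1}g$ is $Cs$-sub-Gaussian. Fact 1 gives $\|A^{-1}\hat\Sigma A^{-\top}-I\|_2\le Cs^2\sqrt{n/p}$. Since $(PA)^\top PA=(A^{-1}\hat\Sigma A^{-\top})^{-1}$, the singular values of $PA$ are within $Cs^2\sqrt{n/p}$ of one. The other claims follow from $P=(PA)A^{-1}$. $\square$

### B.2 Proof of Lemma 2

Let $\eta$ be the norm of the difference. Put $\bar a_i=a_i/\|a_i\|$, $t_{ij}=|\langle\hat a_j,\bar a_i\rangle|$ and $\pi_{ij}=\langle q_i,\hat q_j\rangle^2$. Then
$$(T_{A,Q}-T_{\hat A,\hat Q})(\bar a_i,\bar a_i,q_i,\cdot)=\sum_j(\|a_i\|^2-t_{ij}^2)\langle q_i,\hat q_j\rangle\,\hat q_j .$$
This vector has norm at most $\eta$, so $\sum_j\pi_{ij}\big|\|a_i\|^2-t_{ij}^2\big|\le\eta$. Also
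$$\min_\pm\|a_i\pm\hat a_j\|^2=\|\hat a_j\|^2-\|a_i\|^2+2\|a_i\|(\|a_i\|-t_{ij})\le\|\hat a_j\|^2-\|a_i\|^2+2\big|\|a_i\|^2-t_{ij}^2\big|.$$
The matrix $\pi$ is doubly stochastic and $\|\hat A\|_F=\|A\|_F$. Summing against $\pi$ therefore gives at most $2n\eta$. By Birkhoff's theorem, some permutation does at least as well. $\square$

### B.3 Proof of Lemma 3

Let $r'=\lfloor r/10\rfloor$ and $N_0=2^{r'}$. Since $\sum_{j<t}\binom rj\le2^{0.081r}<N_0$, we can greedily choose $g_1,\dots,g_r\in\mathbb F_2^{r'}$ so that any $t$ are linearly independent. This is the Gilbert–Varshamov construction. The list $\mathcal C$ of sign vectors $((-1)^{g_j\cdot a})_j$, $a\in\mathbb F_2^{r'}$, is closed under entrywise products, and any $t$ of its coordinates are uniformly distributed.

Since $2N_0e^{-r/8}<1$, Hoeffding's inequality provides a sign vector $w$ with $|\langle w,b\rangle|\le r/2$ for all $b\in\mathcal C$. Take $\mathcal C/\sqrt r$ as columns of $B_+$, and their entrywise products with $w$ as columns of $B_-$.

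To both matrices, append the columns of $\lfloor N_0/r^2\rfloor$ independent Haar orthogonal matrices, and their negatives. These are $o(N_0)$ columns, and properties 1 and 2 follow.

For property 3, let $o$ be uniform on the sphere. By Archimedes' theorem, $\langle o,\omega\rangle$ has the law of $\|\omega\|R\,\Upsilon$. Here $\Upsilon$ is uniform on $[-1,1]$, and $R\le1$ is independent with $\mathbb ER^2=3/r$. We also have
$$1-|\phi(a)|^2=\mathbb E[1-\cos(a(x_1-x_2))],\qquad1-\frac{\sin a}a\ge c\min(1,a^2).$$
Together these give $\mathbb E[1-|\phi(\langle o,\omega\rangle)|^2]\ge c\min(1,\|\omega\|^2)/r$.

For $\omega$ in the stated range, the sum over the first columns of the Haar matrices thus has mean at least $cr^7$. By Chernoff's bound, it exceeds half its mean except with probability $e^{-cr^7}$. The sum is $2N$-Lipschitz in $\omega$, and the range has a $1/N$-net of size $e^{O(r^3)}$. A union bound finishes the proof. $\square$

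### B.4 Proof of Lemma 4

For $0\le j\le q$, let $m^\pm(u)$ be the density of the signed measure $\mathbb E^\pm[\zeta_{\alpha_1}\cdots\zeta_{\alpha_j};\,u\in du]$. We first prove two claims.

- **(i)** If all indices have level at most $k$, then $\|m^+-m^-\|_1$ is negligible.
- **(ii)** If $\alpha_1$ has level $l\ge1$ and all other indices have level at most $l-2$, then $\|m^\pm\|_1$ is negligible.

By sub-Gaussian tails, the region $\|u\|>r^5\sqrt N$ contributes negligibly. On the remaining ball we use Fourier inversion. Let $\omega_0=r^5N^{-1/2}$.

*High frequencies.* Expand the product into at most $N^j$ monomials in $x$, each involving at most $j$ coordinates. For $\omega_0\le\|\omega\|\le e^{r^2}$, Lemma 3(3) gives $|\hat m^\pm(\omega)|\le CN^je^{-r^6/2}$. The spatial and frequency volumes are $e^{O(r^3)}$, so this range contributes negligibly. For $\|\omega\|>e^{r^2}$, the factor $e^{-\beta'^2\|\omega\|^2/2}$ suffices, because $\beta'\ge n^{-D}$.

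*Low frequencies.* The functions $\varphi_j=(-\mathrm i)^j(\log\phi)^{(j)}$ are analytic near zero. For $\|\omega\|\le\omega_0$,
$$\hat m^\pm(\omega)=e^{-\beta'^2\|\omega\|^2/2}\,e^{G_\emptyset^\pm}\sum_\pi\prod_{S\in\pi}G_S^\pm,\qquad G_S^\pm=\sum_i\varphi_{|S|}(\langle b_i^\pm,\omega\rangle)\prod_{h\in S}v^\pm_{\alpha_h,i},$$
where $\pi$ ranges over partitions of $\{1,\dots,j\}$. We have $|G_S^\pm|\le CN$ and $\operatorname{Re}G_\emptyset^\pm\le0$.

In case (i), the indices have total degree at most $qt_{k+1}=t/2$. By Lemma 3(1), the Taylor series of $G_S^+$ and $G_S^-$ agree through order $\lfloor t/2\rfloor$.

In case (ii), the other indices have total degree at most $t_l/2$, while $\alpha_1$ has degree above $t_l$. By orthogonality, the series of the factor containing $\alpha_1$ vanishes through order $\lfloor t_l/2\rfloor$.

In both cases the relevant transform is at most $N^C(C\omega_0)^{t_1/2}\le N^{-cr}$. The product of the spatial and frequency volumes is now only $(4r^{10})^r$. This proves (i) and (ii).

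For $\alpha$ of level zero, let $\bar\zeta_\alpha(u)$ be $\mathbb E^+[\zeta_\alpha\mid u]$ truncated to $[-N,N]$. Set $\bar\zeta_\alpha=0$ for the other indices. Shift $\xi$ by $-\lambda\bar\zeta(u)$, and put $\zeta'=\zeta-\bar\zeta(u)$. By Fact 3, the conditional density of the shifted $\xi$ is
$$\sum_J\lambda^{|J|}\,\mathbb E^\pm[H_J(\zeta')\mid u]\,H_J(\xi).$$
Since $\|\zeta'\|^2\le2\|x\|^2+2N^3$, the inequality in Fact 3 with parameter $N^{-2}$ gives $\sum_JN^{-4|J|}\,\mathbb EH_J(\zeta')^2\le C$. Dropping the terms with $|J|>q$ thus costs at most $C(\lambda N^2)^{q}\le n^{o(1)}\lambda^4/n$.

Now make the following changes, each at negligible cost in total variation.

1. Truncate the conditional expectations at $\pm N^{2q}$, using sub-Gaussian tails.
2. Replace the law of $u$ by $\nu$, using (i) with $j=0$.
3. Delete the terms with $|J|=1$. For level zero this uses the shift and (i). For other levels it uses (ii).
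4. Delete the terms that violate the third condition of admissibility, using (ii).
5. For terms with no leg of level $k+1$, use the coefficient of the sign $+$ for both signs, using (i).

Claims (i) and (ii) apply here because $H_J(\zeta')$ is a polynomial in the corresponding $\zeta_\alpha$, with coefficients that are functions of $u$ bounded by $N^C$.

The resulting $f^\pm-1$ are admissible. Every monomial of $f^+-f^-$ has a leg of level $k+1$, and hence another of level at least $k$. $\square$

### B.5 Proof of Lemma 5

**The score of a pair.** Given $\eta_i=\eta$, the density of $z_i$ under $P_0$, relative to $\mathcal N(0,1)$, is
$$F(\eta,z)=\frac1{\sqrt{1-\lambda^2}}\exp\Big(-\frac{\lambda^2(z^2+\eta^2)}{2(1-\lambda^2)}\Big)\cosh\frac{\lambda\eta z}{1-\lambda^2}.$$
Let $h=\partial_z\log F$ and $\mathcal I=\mathbb E_0h^2$. Direct differentiation gives
$$|h|\le C\lambda^2(1+\eta^2)|z|,\qquad|h'|+|h''|\le C\lambda^2(1+\eta^3).$$
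Moreover, $h=\lambda^2(\eta^2-1)z+O(\lambda^4)$ in $L^2$. We have $\mathbb E\eta^2=1$, and $\eta<1/2$ with positive probability, so $\mathcal I\asymp\lambda^4$.

Since $\mathbb E_0z_i^2=1$, integration by parts gives $\mathbb E_0[z_ih_i]=0$ and $\mathbb E_0h_i'=-\mathcal I$. By symmetry, $\mathbb E_0h_i=0$. Thus $\tilde h=h/\sqrt{\mathcal I}$ has the stated properties.

**The likelihood ratio.** Let $\Delta_j=\gamma_{j-1}-\gamma_j$. Inverting $S_W$ gives $\xi_{\rm hid}=\gamma_{k+1}$ and $\xi_{\rm pair}=z+W\Delta$. By Lemma 4, up to $n^{o(1)}\lambda^4/n$ in total variation, $P_W^\sigma$ has density
$$f^\sigma(u,\xi_{\rm vis},\gamma_{k+1})\,e^{L},\qquad L=\sum_i\log\frac{F(\eta_i,z_i+(W\Delta)_i)}{F(\eta_i,z_i)},$$
relative to $P_0$.

For flat $W$ we have $(W\Delta)_i\prec n^{-1/2}$. By Rosenthal's inequality, $W^\top\operatorname{diag}(h')W+\mathcal II\prec\lambda^2n^{-1/2}$. Taylor's theorem therefore gives
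$$L-L_0\prec\lambda^2n^{-1/2},\qquad L_0=\sqrt{\mathcal I}\,\langle\Delta,\tilde\gamma\rangle-\tfrac12\mathcal I\|\Delta\|^2 .$$
By (8), the Taylor polynomial of $e^{L_0}$ of order $q$ in $\sqrt{\mathcal I}$ is
$$\mathcal E=\sum_{|J|\le q}(\sqrt{\mathcal I}\Delta)^JH_J(\tilde\gamma)/\sqrt{J!}.$$

Let $\mathcal G=\{\max_i\eta_i\le\log n\}$. Since $S_W$ leaves $\eta$ unchanged, the complement of $\mathcal G$ has negligible mass under all the measures involved. Given $\eta\in\mathcal G$, the vectors $\Delta$ and $\tilde\gamma$ have $n^{o(1)}$ coordinates, each $n^{o(1)}$-sub-Gaussian, and
$$|L|+|L_0|\le n^{o(1)}\lambda^2(\|\Delta\|^2+\|\tilde\gamma\|^2).$$
The right side has bounded exponential moments of every fixed order. Hence
$$(e^L-\mathcal E)1_{\mathcal G}\prec\lambda^2n^{-1/2}+\lambda^{2q+2}\prec\lambda^2n^{-1/2}.$$

Define $\psi^0=(f^++f^-)\mathcal E-2$ and $\psi^1=(f^+-f^-)\mathcal E$, so that $f^\sigma\mathcal E=1+\frac12\psi^0+\frac\sigma2\psi^1$.

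**The levels.** These polynomials have no constant Hermite term, and their coefficients are at most $n^{o(1)}\lambda^2$. To compute a Hermite coefficient of $f^\sigma\mathcal E$, first integrate out $\tilde\gamma$ against the standard Gaussian. This replaces each leg $\tilde\gamma_{j,\alpha}$ of the test monomial by a multiple of $\gamma_{j-1,\alpha}-\gamma_{j,\alpha}$. Levels do not increase, and they drop by at most one.

Suppose the test monomial has one leg of level $l\ge2$ and all other legs of level at most $l-2$. It becomes a combination of terms $\gamma_{j,\alpha}\Phi$, where $\Phi$ involves only levels at most $l-2$ and $\gamma_{j,\alpha}$ has level at least $l-1$.

- If $j\le k$, then neither $f^\sigma$ nor $\Phi$ depends on $\gamma_{j,\alpha}$, so the integral vanishes.
- If $j=k+1$, then $\gamma_{j,\alpha}$ has level $l$, and the integral vanishes because $f^\sigma-1$ is admissible.

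Thus $\psi^0$ and $\psi^1$ are admissible. Likewise, a test monomial with at most one leg of level at least $k$ becomes a polynomial of degree at most one in the variables of those levels. Such a polynomial is orthogonal to $f^+-f^-$, so $\psi^1$ is deep.

**The Hellinger distance.** Clipping has a negligible effect, and centering is controlled by (4). We have shown that $P_W^\sigma-Q_W^\sigma=\Theta_1+\Theta_2P_0$, where the signed measure $\Theta_1$ has norm at most $n^{o(1)}\lambda^4/n$ and $\Theta_2\prec\lambda^2n^{-1/2}$.

Use $(\sqrt a-\sqrt b)^2\le|a-b|$ where the first error dominates, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ elsewhere. Since $Q_W^\sigma\ge P_0/2$,
$$\mathrm H^2(P_W^\sigma,Q_W^\sigma)\le2\|\Theta_1\|+8\,\mathbb E_0\Theta_2^2\le n^{o(1)}\lambda^4/n.\qquad\square$$
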